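\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{sp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\begin{document}
\title{Minimax Regret in Periodic MDP for Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider average reward reinforcement learning in a Markov decision process (MDP) with $S$ states and $A$ actions whose transitions and rewards repeat with a known period $N$. Aniket and Chattopadhyay proved a regret bound of $\tO(D_{aug}S\sqrt{NAT}+D_{aug}S^2NA)$ over $T$ steps, where $D_{aug}$ is the diameter of the MDP augmented with the phase. The best general result for stationary MDPs improves this to $\tO(\sqrt{HSNAT}+HS^2NA)$, given a bound $H$ on the span of the bias. We remove the term quadratic in $S$. Our polynomial time algorithm, M-PUCRL, has regret $\tO(\sqrt{HSNAT})$ for every $T$, and $\tO(\sqrt{D_{aug}SNAT})$ for every $T$ when it is given neither the span nor the diameter. A lower bound for periodic MDPs shows that both rates are optimal up to logarithmic factors. The upper bounds are new even for $N=1$, where they eliminate the burn-in cost of online average reward learning.
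\end{abstract}

\section{Introduction}
In online reinforcement learning (RL), an agent controls a Markov decision process (MDP) whose rewards and transition probabilities it must learn while acting. Its performance over $T$ steps is measured by its regret, the shortfall of its total reward from $T$ times the optimal average reward.

Many environments follow a daily or seasonal cycle. Their total variation grows linearly in $T$, so guarantees based on variation budgets, such as \cite{cheung}, give only linear regret. A periodic MDP (PMDP) can instead be made stationary by attaching the phase of the cycle to the state \cite{veugen}. This multiplies the number of states by the period $N$, and each state is then visited much less often. It therefore matters how large $T$ must be before a regret bound reaches its asymptotic rate. This threshold is called the burn-in cost.

Regret in PMDPs was studied by Aniket and Chattopadhyay \cite{aniket}. Their algorithms PUCRL2 and PUCRLB have regret $\tO(D_{aug}SN\sqrt{AT})$ and $\tO(D_{aug}S\sqrt{NAT}+D_{aug}S^2NA)$ respectively. Here $S$ and $A$ count states and actions, $D_{aug}$ is the diameter of the augmented MDP, and $\tO$ hides logarithmic factors.

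Better bounds follow from work on stationary MDPs. The authors of \cite{jaksch} prove an upper bound $\tO(DS\sqrt{AT})$ for diameter $D$, and a lower bound $\Omega(\sqrt{DSAT})$ for $T\ge DSA$. The paper \cite{regal} replaces $D$ by a bound $H$ on the span of the optimal bias. The rate $\tO(\sqrt{HSAT})$ is reached for large $T$ in \cite{zhangji}, and by a tractable algorithm in \cite{boone}. The strongest result we know is that of Zamir, Zurek and Chen \cite{focus}. Their algorithm FOCUS has regret $\tO(\sqrt{HSAT}+\Gamma HSA)$, where $\Gamma\le S$ is the largest support size of a transition law. They show that the second term is optimal in $H$ and $A$, but a factor $S$ remains, and the burn-in cost is $HS^3A$. Optimal rates for all sample sizes are known when a generative model is available (see \cite{zurek} and its references). They are also known for episodic MDPs with a separate kernel at each step \cite{settling}, where the proof uses the independence of a step's samples from the value estimates of later steps. A PMDP has no such independence, because its phases form a cycle.

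Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:alg}, we propose the algorithm M-PUCRL (monotone periodic UCRL). Its regret has a variance-dependent leading term and an additive term $\tO(\min\{H,D_{aug}\}SNA)$, which is linear in $S$ (Theorem~\ref{thm:upper}). Hence its regret is $\tO(\sqrt{\min\{H,D_{aug}\}SNAT})$ for all $T$.
\item We prove a lower bound $\Omega(\min\{T,\sqrt{HSNAT}\})$ for every period $N$ (Theorem~\ref{thm:lower}). This determines the minimax regret of PMDPs up to logarithmic factors at every horizon.
\item In Section~\ref{sec:unknown}, we drop the prior knowledge of the span. For $N=1$ this lowers the additive term of \cite{focus} from $\spn(h)^2S^3A$ to $\spn(h)^2SA$, where $\spn(h)$ is the true span.
\end{itemize}

\section{Problem Formulation}
A PMDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, and a known period $N\ge1$, with $SN\ge2$. The phase of time $t$ is $\phi_t=((t-1)\bmod N)+1$. At time $t$ the agent sees $s_t$, chooses $a_t$, receives $R_t\in[0,1]$ and moves to $s_{t+1}$. Given the past, the law of $(R_t,s_{t+1})$ is an unknown function of $(s_t,\phi_t,a_t)$.

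As in \cite{aniket}, we work with the stationary augmented MDP (AMDP) on $\cX=\mathcal S\times\{1,\dots,N\}$, whose state at time $t$ is $x_t=(s_t,\phi_t)$. It has
\[
K=SNA
\]
state-action pairs $z=(x,a)$. Pair $z$ has mean reward $r(z)$ and next-state law $p_z$. For $f\in\mathbb R^{\cX}$, let $p_zf$ and $\Var_{p_z}(f)$ be the mean and variance of $f$ under $p_z$. We abbreviate $z_t=(x_t,a_t)$ and $p_t=p_{z_t}$.

We assume that the optimality equation
\begin{equation}\label{eq:bellman}
\rho^*+h(x)=\max_{a}\{r(x,a)+p_{x,a}h\},\qquad x\in\cX,
\end{equation}
has a solution. This holds whenever the AMDP is weakly communicating, and $\rho^*\in[0,1]$ is the optimal average reward \cite{puterman}. Fix any solution $h$, normalized so that $\max h=0$, and let $\spn(h)=-\min h$.

Let $d_{x'}(x)$ be the least expected time to reach $x'$ from $x$. The diameter is $D_{aug}=\max_{x,x'}d_{x'}(x)\in[1,\infty]$. It is standard that $\spn(h)\le D_{aug}$ \cite{regal,lattimore}, and that if $D_{aug}<\infty$ then
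\begin{equation}\label{eq:hit}
d_{x'}(x)=1+\min_a p_{x,a}d_{x'}\qquad(x\ne x').
\end{equation}

For a horizon $T\ge2$, the regret and the cumulative variance are
\[
\Delta=\sum_{t=1}^T(\rho^*-R_t),\qquad \VV_T=\sum_{t=1}^T\sigma^2(z_t),
\]
where $\sigma^2(z)$ is the variance of $R+h(Y)$ when $(R,Y)$ is the reward and next state drawn at $z$. For a confidence parameter $\delta\in(0,1)$, put
\[
L=6\log(2KT/\delta),\qquad J=\lceil\log_2T\rceil .
\]
The letter $C$ denotes absolute constants, which may change from line to line. The \emph{grid} is $\frac1T\mathbb Z$, and $\lceil y\rceil_T$ is $y$ rounded up to the grid.

\section{Algorithm for known period}\label{sec:alg}

\subsection{M-PUCRL algorithm}
Let $(R_{z,i},Y_{z,i})$ be the reward and next state observed at the $i$th visit to $z$, and let $\mathcal C=\{2,4,\dots,2^{2J+3}\}$. For a vector $V\le0$, define the \emph{index} by $U_{z,0}(V)=1$ and
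\begin{equation}\label{eq:index}
U_{z,n}(V)=\min_{c\in\mathcal C}\Big\{c-e^{-L/n}\prod_{i=1}^n\big(c-R_{z,i}-V(Y_{z,i})\big)^{1/n}\Big\},\qquad n\ge1 .
\end{equation}
This is an upper confidence bound for $r(z)+p_zV$. It is a discretized dual form of the empirical likelihood bound used for bandits \cite{honda,cappe}. It needs no bound on the range of $V$, and it is nondecreasing in $V$. As in \cite{mvp}, monotonicity means that optimism only has to be checked on fixed vectors.

M-PUCRL (Algorithm~\ref{alg:main}) keeps an upper bound $u$ on $\rho^*$ and a step size $\eta$, and tries to earn the \emph{target} $g=u-\eta$ per step. (Learning against a given target is studied as satisficing in \cite{satisficing}.) The step size shrinks whenever the time doubles (Step~1). If the data show that the target is too high, the target becomes the new upper bound and the step size grows (Step~2). The agent then acts greedily (Step~3).

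\begin{algorithm}[ht]
\caption{M-PUCRL}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $S,A,N,T,\delta$ and an integer $H\in\{1,\dots,T\}$.
\STATE \textbf{Initialization:} $u=1$, $\eta=1$, $V=0\in\mathbb R^{\cX}$, and $n(z)=0$ for all $z$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{1. Refine the target:} if $t\in\{2,4,8,\dots\}$, set $\eta\leftarrow\eta/8$ and reset $V\leftarrow0$.
\STATE \textbf{2. Plan:}
\WHILE{Monotone-VI$(V,u-\eta)$ rejects}
\STATE Set $u\leftarrow u-\eta$, then $\eta\leftarrow9\eta/8$, and reset $V\leftarrow0$.
\ENDWHILE
\STATE \textbf{3. Act:} play $a_t\in\argmax_a U_{(x_t,a),n(x_t,a)}(V)$, store $(R_t,x_{t+1})$, and increase $n(z_t)$ by one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Monotone-VI}
The planner (Algorithm~\ref{alg:vi}) is a value iteration for the rewards minus $g$ that is only allowed to lower $V$. Decreasing optimistic estimates have been used before, for example in \cite{strehl,hong}. Here they need neither discounting nor an aperiodicity transformation.

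\begin{algorithm}[ht]
\caption{Monotone-VI$(V,g)$, which modifies $V$ in place}\label{alg:vi}
\begin{algorithmic}
\WHILE{some $x$ has $w(x):=\big\lceil\max_aU_{(x,a),n(x,a)}(V)-g\big\rceil_T<V(x)$}
\STATE Pick one such $x$ and update $V(x)\leftarrow w(x)$.
\STATE If $V(x)<-H$ or $\max_{x'}V(x')<0$, stop and \textbf{reject}.
\ENDWHILE
\STATE \textbf{Accept}.
\end{algorithmic}
\end{algorithm}

Each update lowers a coordinate by at least $1/T$, so there are at most $SNHT+1$ updates between resets. There are $\mathcal O(\log T)$ resets (Lemma~\ref{lem:count}). The algorithm therefore evaluates \eqref{eq:index} a number of times polynomial in $S,N,A,T$.

\subsection{Analysis}
\begin{theorem}\label{thm:upper}
Suppose that $\spn(h)\le H$, and let $B=\lceil\min\{H,D_{aug}\}\rceil$. For any initial state, with probability at least $1-\delta$, M-PUCRL satisfies
\begin{align}
\Delta&\le C\sqrt{SNA\,\VV_T\,LJ}+C\,B\,SNA\,LJ^6,\label{eq:main1}\\
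\Delta&\le C\sqrt{(1+\spn(h))\,SNAT\,LJ}+C\,B\,SNA\,LJ^6,\label{eq:main2}\\
\Delta&\le CJ^3\sqrt{B\,SNAT\,L}.\label{eq:main3}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:upper}.
\end{proof}

We outline the main step. As in \cite{azar}, one must bound the estimation error in the direction $V_t-h$, where $V_t$ is the vector used at time $t$. Since $V_t$ depends on the data, the usual argument takes a union bound over all directions separately at each pair $z$. This is the source of the extra factor $S$.

We instead write $V_t-h$ as a sum of increments over dyadic time blocks, and cut each increment into slices according to its height. Since $V_t$ decreases by at most $B$ between resets, a slice of height $\ell$ is sparse, and its whole history can be described with $\tO(BK/\ell)$ bits. One union bound of this size serves all pairs together, a device that we take from \cite{settling}. A discrete analogue of Tanaka's local time formula then bounds the total variance of the slice by about $\ell$ times the total error $\mathcal E$. The height cancels in the product of these two quantities, so each slice contributes $\tO(\sqrt{BK\mathcal E}+BK)$ to $\mathcal E$. Solving for $\mathcal E$ leaves an additive term $\tO(BK)$.

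\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $S\ge2$, $A\ge4$, $N\ge1$, $H\ge4$ and $T\ge2$. For every algorithm there are an initial state and a PMDP with $S$ states, $A$ actions, period $N$, $\spn(h)\le H$ and $D_{aug}\le H+N+\lceil\log_2S\rceil$, for which
\[
\EE[\Delta]\ge c_0\min\{T,\sqrt{HSNAT}\}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

Take $\delta=1/T$ and note that $\Delta\le T$ always. The two theorems then show that the minimax expected regret over PMDPs with $\spn(h)\le H$ is $\min\{T,\sqrt{HSNAT}\}$, up to logarithmic factors.

\subsection{Comparison with PUCRLB and FOCUS}
Every transition law of the AMDP is supported on at most $S$ states, so the bound of \cite{focus} applies with $\Gamma=S$. Ignoring logarithmic factors, the guarantees are as follows.
\begin{center}
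\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Algorithm & Regret & Prior knowledge\\ \hline
PUCRLB \cite{aniket} & $D_{aug}S\sqrt{NAT}+D_{aug}S^2NA$ & none\\
FOCUS \cite{focus} on the AMDP & $\sqrt{HSNAT}+HS^2NA$ & $H$\\
M-PUCRL (Theorem~\ref{thm:upper}) & $\sqrt{HSNAT}$ & $H$\\
M-PUCRL (Corollary~\ref{cor:free}) & $\sqrt{D_{aug}SNAT}$ & none\\ \hline
\end{tabular}
\end{center}
The leading term of PUCRLB is reduced by a factor $\sqrt{D_{aug}S}$. The bound for FOCUS is trivial for $T\le HS^2NA$ and has the optimal order only for $T\ge HS^3NA$. Ours has the optimal order from $T=HSNA$ onwards, and below that point Theorem~\ref{thm:lower} shows that linear regret is unavoidable. FOCUS also has a variance-dependent bound analogous to \eqref{eq:main1}, with the same additive term $HS^2NA$.

\section{Extended Uncertainty: unknown span}\label{sec:unknown}
When no bound on $\spn(h)$ is available, $H$ can be set from $T$ and $K$ alone. The second choice below follows the tuning idea of \cite{focus}.

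\begin{corollary}\label{cor:free}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] With $H=T$, M-PUCRL has $\Delta\le CJ^3\sqrt{D_{aug}SNAT\,L}$.
\item[(b)] With $H=\lceil\sqrt{T/(SNA)}\rceil$, it has $\Delta\le CLJ^6\sqrt{(1+\spn(h))SNAT}+\spn(h)^2SNA$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) If $\spn(h)\le T$, use \eqref{eq:main3}. Otherwise $D_{aug}>T$, and $\Delta\le T$ suffices.

(b) If $T<K$, then $\Delta\le T\le\sqrt{KT}$. If $\spn(h)>H$, then $\Delta\le T\le\spn(h)^2K$. In the remaining case \eqref{eq:main2} applies, and $BK\le2\sqrt{KT}$.
\end{proof}

By Theorem~\ref{thm:lower} with $H=D/2$, part (a) is optimal up to logarithmic factors over PMDPs with $D_{aug}\le D$, provided $D\ge\max\{8,2N+2\lceil\log_2S\rceil\}$. A restriction of this kind is needed, since $D_{aug}\ge N$ whenever $S\ge2$. For $N=1$, the paper \cite{focus} obtains an additive term $\spn(h)^2S^3A$ without prior knowledge, and shows that such algorithms cannot have one smaller than $\spn(h)^2SA$. Part (b) attains the latter order.

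Like FOCUS, M-PUCRL takes $T$ as an input. Restarting it on blocks of doubling length, with summable confidence parameters, gives the bounds of Corollary~\ref{cor:free} without knowledge of $T$, up to logarithmic factors.

\section{Conclusion}
We have determined the minimax regret of periodic MDPs with a known period, up to logarithmic factors and for every horizon. Stationary average reward MDPs are included as the case $N=1$. The main tool is a chaining argument for decreasing value estimates, which replaces the union bound over next states. Our results are theoretical, and we have not optimized the constants or the powers of the logarithms. We also leave open the optimal regret when the period is only known to lie in a set of candidates, a setting proposed in \cite{aniket}.

\appendices
\section{PROOF OF THEOREM 1}\label{app:upper}
Appendix~\ref{sub:split} divides time into a logarithmic number of episodes. Appendix~\ref{sub:conc} defines an event of probability at least $1-\delta$, and the rest of the proof is deterministic on that event. Appendix~\ref{sub:opt} proves optimism. Appendix~\ref{sub:chain} bounds the regret of one episode and contains the main argument. Appendices~\ref{sub:sum} and~\ref{sub:end} sum over episodes and conclude. Throughout, $B$ is an integer with $\max\{1,\spn(h)\}\le B\le T$.

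\subsection{Splitting into episodes}\label{sub:split}
Let $V_t$ and $g_t$ be the vector and the target in force when $a_t$ is chosen. An \emph{episode} is a maximal interval of time steps with no reset of $V$ between its actions. Within an episode, $g_t$ is constant, and $V_t$ is grid-valued and coordinatewise nonincreasing in $t$.

\begin{lemma}\label{lem:count}
There are at most $18J+1$ rejections and at most $19J+2$ episodes. A target $g\le0$ is never rejected.
\end{lemma}
\begin{proof}
Each target starts with $V=0$, and $U_{z,n}(0)\ge0$. So a target $g\le0$ causes no update and no rejection. A rejection thus requires $\eta<u\le1$, and therefore $\eta\le9/8$ at all times. Step~1 divides $\eta$ by $8$ at most $J$ times. After $f$ rejections we have $(9/8)^f8^{-J}\le9/8$, which gives $f\le18J+1$ because $(9/8)^{18}>8$. Every reset comes from a rejection or from Step~1.
\end{proof}

Define the Bellman gap and the noise at time $t$ by
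\[
\gamma_t=\rho^*+h(x_t)-r(z_t)-p_th\ge0,\qquad \zeta_t=R_t+h(x_{t+1})-r(z_t)-p_th .
\]
Then
\begin{equation}\label{eq:decomp}
\Delta=\sum_{t=1}^T\gamma_t-\sum_{t=1}^T\zeta_t+h(x_{T+1})-h(x_1).
\end{equation}
Let $n_t^0$ be the number of visits to $z_t$ before time $t$, and let $n_t=\max\{1,n^0_t\}$. For every $z$,
\begin{equation}\label{eq:harm}
\sum_{t\le T:\,z_t=z}1/n_t\le2+\log T\le3J .
\end{equation}

\subsection{Concentration inequalities}\label{sub:conc}
We may suppose that the samples $(R_{z,i},Y_{z,i})$, $i\le T$, are drawn in advance, independently over $z$ and $i$, and that the $i$th visit to $z$ reveals the $i$th sample. Let $\hat p_{z,n}$ be the empirical law of $Y_{z,1},\dots,Y_{z,n}$. Martingales refer to the filtration of the observed history. We use two standard facts.

First, take $n$ i.i.d.\ variables $\xi_i$ with values in an interval of length $b$. Let $\mu,v$ be their mean and variance, and let $\hat\mu,\hat v$ be the mean and variance of their empirical law. For $\lambda>0$, with probability at least $1-3e^{-\lambda}$,
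\begin{equation}\label{eq:bern}
|\hat\mu-\mu|\le\sqrt{2v\lambda/n}+b\lambda/n,\qquad \hat v\le2v+b^2\lambda/n .
\end{equation}
Indeed, Bernstein's inequality \cite[Chapter 2]{blm} states that $\PP(\hat\mu-\mu>\sqrt{2v\lambda/n}+b\lambda/(3n))\le e^{-\lambda}$. Apply it to $\xi_i$, to $-\xi_i$ and to $(\xi_i-\mu)^2$. The last variables lie in $[0,b^2]$, have mean $v$ and variance at most $b^2v$, and their average is at least $\hat v$.

Second, let $M$ be a sum of $T$ martingale differences bounded by $b$ in absolute value, and let $v$ be the sum of their conditional variances. For $\lambda\ge1$, with probability at least $1-2Te^{-\lambda}$,
\begin{equation}\label{eq:freed}
|M|\le2\sqrt{v\lambda}+b\lambda .
\end{equation}
Indeed, $\EE\exp(\theta M-\theta^2v)\le1$ for $|\theta|\le1/b$, since $e^y\le1+y+y^2$ for $y\le1$. Markov's inequality with $\theta=\pm1/(ib)$ gives $|M|\le v/(ib)+ib\lambda$ for all $i\in\{1,\dots,T\}$, with the stated probability. Take $i=\max\{1,\lceil\sqrt{v/\lambda}/b\rceil\}$, which is at most $T$.

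\begin{lemma}\label{lem:index}
Let $V\le0$ and $1\le n\le T$. Let $\hat\mu,\hat v$ be the empirical mean and variance of $\xi_i=R_{z,i}+V(Y_{z,i})$, $i\le n$.
\begin{enumerate}
\item[(a)] If $V\ge-B$, then $\hat\mu\le U_{z,n}(V)\le\hat\mu+3\sqrt{\hat vL/n}+11BL/n$.
\item[(b)] If $V$ is deterministic, then $\PP\big(U_{z,n}(V)<r(z)+p_zV\big)\le(2J+3)e^{-L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The lower bound follows from the AM--GM inequality. For the upper bound, put $\alpha=L/n$ and $c_1=5B+\sqrt{\hat v/\alpha}$. Since $\xi_i\in[-B,1]$, we have $\hat v\le B^2$ and $c_1\le8T^2$. So there is $c\in\mathcal C\cap[c_1,2c_1]$, and $y=c-\hat\mu$ satisfies
\[
4B+\sqrt{\hat v/\alpha}\le y\le11B+2\sqrt{\hat v/\alpha}.
\]
Write $c-\xi_i=y(1-\omega_i)$ with $\omega_i=(\xi_i-\hat\mu)/y\in[-\frac12,\frac12]$. On this interval $\log(1-\omega)\ge-\omega-\omega^2$, so the geometric mean in \eqref{eq:index} is at least $ye^{-\hat v/y^2}$. Hence
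\[
U_{z,n}(V)\le c-y(1-\alpha-\hat v/y^2)=\hat\mu+y\alpha+\hat v/y\le\hat\mu+3\sqrt{\hat v\alpha}+11B\alpha .
\]

(b) Let $\mu=r(z)+p_zV$. For each $c\in\mathcal C$, the positive variable $\prod_i\frac{c-\xi_i}{c-\mu}$ has mean one, so it exceeds $e^L$ with probability at most $e^{-L}$. When it does not, the corresponding term of \eqref{eq:index} is at least $\mu$.
\end{proof}

For a vector $f\in\mathbb R^{\cX}$, define
\[
e_t(f)=\max_{n_t\le n\le T}\Big\{|(\hat p_{z_t,n}-p_t)f|+3\sqrt{\Var_{\hat p_{z_t,n}}(f)\,L/n}\Big\}.
\]
An \emph{array} is a sequence $f=(f_t)_{t\le T}$ of such vectors, and $\|f\|_\infty=\max_{t,x}|f_t(x)|$. For an array, put
\[
M(f)=\sum_t\big(f_t(x_{t+1})-p_tf_t\big),\qquad v(f)=\sum_t\Var_{p_t}(f_t),\qquad \Psi(f)=\sum_te_t(f_t)+|M(f)| .
\]
The function $\Psi$ is a seminorm, and it does not change when a constant is added to any $f_t$. Directly from the definition,
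\begin{equation}\label{eq:crude}
\Psi(f)\le7T\sqrt L\,\|f\|_\infty .
\end{equation}

A \emph{brick} is an array $f_t(x)=y\,\mathbf 1\{t_1\le t\le t_2\}\,\mathbf 1\{x=x'\}$, where $y$ is a grid point in $[0,2T]$. There are at most $KT^2(2T^2+1)\le e^L$ bricks, including the zero array. Let $\mathcal F_k$ be the set of sums of $k$ bricks, so that $|\mathcal F_k|\le e^{kL}$.

\begin{lemma}\label{lem:sparse}
With probability at least $1-4e^{-L}$, for all $k\ge1$ and all $f\in\mathcal F_k$,
\[
\Psi(f)\le C\sqrt{(k+K)LJ\,v(f)}+C\|f\|_\infty(k+K)LJ .
\]
\end{lemma}
\begin{proof}
Fix $k$ and a nonzero $f\in\mathcal F_k$, and let $b=\|f\|_\infty$. For each $z$, let $\lambda_z$ be the least $\lambda\ge0$ such that \eqref{eq:bern} holds for the variables $f_t(Y_{z,1}),\dots,f_t(Y_{z,n})$, simultaneously for all $t,n\le T$. Each $\lambda_z$ depends only on the samples of $z$, so the $\lambda_z$ are independent. Moreover $\PP(\lambda_z>\lambda)\le3T^2e^{-\lambda}$, which gives $\EE e^{\lambda_z/2}\le1+3T^2\le e^L$. By Markov's inequality, with probability at least $1-e^{-2kL}$,
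\begin{equation}\label{eq:budget}
\sum_z\lambda_z\le2(K+2k)L .
\end{equation}
Since $f$ is deterministic, $M(f)$ is a martingale sum. By \eqref{eq:freed} with $\lambda=3kL$, with probability at least $1-e^{-2kL}$,
\begin{equation}\label{eq:mart}
|M(f)|\le2\sqrt{3kL\,v(f)}+3bkL .
\end{equation}
The probability that \eqref{eq:budget} or \eqref{eq:mart} fails for some $k$ and $f$ is at most $2\sum_{k\ge1}e^{-kL}\le4e^{-L}$.

Suppose that neither fails, and put $\omega_t=(\lambda_{z_t}+L)/n_t$. The right sides of \eqref{eq:bern} decrease in $n$, so the definition of $\lambda_z$ gives
\[
e_t(f_t)\le C\sqrt{\omega_t\Var_{p_t}(f_t)}+Cb\,\omega_t .
\]
By \eqref{eq:harm} and \eqref{eq:budget}, $\sum_t\omega_t\le C(k+K)LJ$. Sum over $t$, apply the Cauchy--Schwarz inequality, and add \eqref{eq:mart}.
\end{proof}

Since Lemma~\ref{lem:sparse} is uniform in $f$, it applies to arrays that depend on the whole trajectory, including its future.

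The \emph{good event} is the intersection of the following four events.
\begin{enumerate}
\item[(G1)] $U_{z,n}(f)\ge r(z)+p_zf$ for all $z$ and $0\le n\le T$, for $f=h$ and, if $D_{aug}<\infty$, for every $f=-d_{x'}$.
\item[(G2)] The bounds \eqref{eq:bern} hold with $\lambda=L$ and $b=2B$ for $\xi_i=R_{z,i}+h(Y_{z,i})$, for all $z$ and $1\le n\le T$.
\item[(G3)] The bound \eqref{eq:freed} holds with $\lambda=L$ for $\sum_t\zeta_t$ (with $b=2B$) and for $\sum_t(h^2(x_{t+1})-p_th^2)$ (with $b=\spn(h)^2$).
\item[(G4)] The conclusion of Lemma~\ref{lem:sparse} holds.
\end{enumerate}
The case $n=0$ of (G1) is automatic, and Lemma~\ref{lem:index}(b) covers the others. Using $2J+3\le3T$, the good event fails with probability at most $(6K^2T^2+3KT+4T+4)e^{-L}\le\delta$. We assume from now on that it holds.

\subsection{Optimism}\label{sub:opt}
Part (b) of the next lemma adapts the hitting time argument of \cite{jaksch}.

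\begin{lemma}\label{lem:opt}
(a) Every rejected target exceeds $\rho^*$, and hence $u\ge\rho^*$ at all times. (b) For every $t$, $-B\le V_t\le0$.
\end{lemma}
\begin{proof}
(a) Let $g\le\rho^*$. After a reset, $V=0\ge h$. If $V\ge h$ before an update at $x$, then monotonicity of the index, (G1) and \eqref{eq:bellman} give
\[
w(x)\ge\max_a\{r(x,a)+p_{x,a}h\}-\rho^*=h(x).
\]
So $V\ge h$ persists. Since $h\ge-H$ and $\max h=0$, neither rejection condition is met.

(b) The vector $V_t$ was accepted, so $V_t\ge-H$ and $V_t(x')=0$ for some $x'$. Suppose that $D_{aug}<\infty$. All updates since the last reset were at states $x\ne x'$. If $V\ge-d_{x'}$ before such an update, then monotonicity, (G1), $g\le1$ and \eqref{eq:hit} give
\[
w(x)\ge-\min_ap_{x,a}d_{x'}-1=-d_{x'}(x).
\]
By induction, $V_t\ge-d_{x'}\ge-D_{aug}$.
\end{proof}

Define
\[
\beta_t=6\sigma(z_t)\sqrt{L/n_t}+19BL/n_t,\qquad Z=BKLJ .
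\]
Note that $\beta_t\ge1/T$. By \eqref{eq:harm} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:beta}
\sum_{t=1}^T\beta_t\le C\sqrt{K\VV_TLJ}+CZ .
\end{equation}

\begin{lemma}\label{lem:sand}
For all $t$, all $V\in[-B,0]^{\cX}$ and all $n$ with $n_t^0\le n\le T$,
\[
|U_{z_t,n}(V)-r(z_t)-p_tV|\le e_t(V-h)+\beta_t .
\]
\end{lemma}
\begin{proof}
If $n=0$, then $n_t=1$ and the left side is at most $2B\le\beta_t$. Otherwise $n\ge n_t$. In Lemma~\ref{lem:index}(a), split $\xi_i$ into $R_{z_t,i}+h(Y_{z_t,i})$ and $(V-h)(Y_{z_t,i})$. The empirical mean is additive and the empirical standard deviation is subadditive. The second part contributes at most $e_t(V-h)$. By (G2), the first part and the term $11BL/n$ together contribute at most $4\sqrt2\,\sigma(z_t)\sqrt{L/n}+(2+6+11)BL/n\le\beta_t$.
\end{proof}

\subsection{Episodic regret}\label{sub:chain}
For $\ell>0$, the \emph{slice} of a number $G$ at height $\ell$ is
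\[
[G]_\ell=\min\{(G-\ell)^+,\ell\}.
\]
Slices and positive parts of arrays are taken entrywise. We need one elementary inequality.

\begin{lemma}\label{lem:local}
Let $G$ be a bounded random variable with mean $\mu$, and let $\kappa(y)=\EE(G-y)^+-(\mu-y)^+$. Then
\[
\Var([G]_\ell)\le2\int_\ell^{2\ell}\kappa(y)\,dy .
\]
\end{lemma}
\begin{proof}
Let $\bar G$ and $\bar\mu$ be the projections of $G$ and $\mu$ onto $[\ell,2\ell]$. Then $[G]_\ell=\bar G-\ell$, so
\[
\Var([G]_\ell)\le\EE(\bar G-\bar\mu)^2=2\int_{\bar\mu}^{2\ell}\EE(\bar G-y)^+dy+2\int_\ell^{\bar\mu}\EE(y-\bar G)^+dy .
\]
If $\bar\mu<y<2\ell$, then $y>\mu$ and $\EE(\bar G-y)^+\le\EE(G-y)^+=\kappa(y)$. If $\ell<y<\bar\mu$, then $y<\mu$ and $\EE(y-\bar G)^+\le\EE(y-G)^+=\kappa(y)$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $I$ be an episode with target $g$, and let $\Phi=\sum_{t\in I}\big(\beta_t+(\rho^*-g)^+\big)$. Then
\[
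\sum_{t\in I}(\gamma_t+g-\rho^*)\le C(\Phi+J^4Z).
\]
\end{lemma}
\begin{proof}
Relabel the times in $I$ as $1,\dots,m$. All arrays in this proof are defined on $I$ and set to zero outside it, and all sums over $t$ run over $I$. Let $\bar h$ be $h-B$ rounded down to the grid, so that $-2B\le\bar h\le-B$. For $0\le j\le J$, let $\tau_j(t)=\min\{m,2^j\lceil t/2^j\rceil\}$, and define
\[
F^j_t=V_{\tau_j(t)}\quad(0\le j\le J),\qquad F_t^{J+1}=\bar h .
\]
Since $t=\tau_0(t)\le\dots\le\tau_J(t)=m$, we have $V_t=F_t^0\ge F_t^1\ge\dots\ge F_t^{J+1}$. Put
\[
G^j=F^j-F^{j+1}\quad(0\le j\le J),\qquad W^j=F^0-F^j=\sum_{i<j}G^i\quad(0\le j\le J+1).
\]
These arrays take grid values in $[0,2B]$. Finally, let
\[
\Lambda=\max_{j,\ell}\frac{v([G^j]_\ell)}{\ell},\qquad\Theta=\sqrt{\Lambda Z}+Z,
\]
where the maximum is over $0\le j\le J$ and grid points $\ell\in(0,2B]$. We bound all error terms by multiples of $\Theta$, and then bound $\Lambda$ in terms of them.

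\smallskip\noindent\emph{1) Bounding the slices.}
For $j<J$, divide $I$ into consecutive blocks of length $2^{j+1}$, the last one possibly shorter. On the $i$th block, $G^j_t$ equals
\[
V_{\min\{m,(2i-1)2^j\}}-V_{\min\{m,\,i2^{j+1}\}}
\]
during the first $2^j$ steps and is zero afterwards. These are decrements of $V$ over non-overlapping time intervals, so at each state their sum over $i$ is at most $B$. For $j=J$, the array $G^J_t=V_m-\bar h$ is constant in time and at most $2B$, and we regard $I$ as a single block.

In both cases, at most $2BK/\ell$ pairs (block, state) carry a value greater than $\ell$. For a grid point $\ell\in(0,2B]$, it follows that $[G^j]_\ell\in\mathcal F_k$ with $k=\lceil2BK/\ell\rceil$. We have $\ell(k+K)\le6BK$, $\|[G^j]_\ell\|_\infty\le\ell$ and $v([G^j]_\ell)\le\ell\Lambda$. So (G4) gives
\[
\Psi([G^j]_\ell)\le C\Theta .
\]

For a grid point $y>0$, we have $(G^j-y)^+=\sum_{i\ge0}[G^j]_{2^iy}$. Only terms with $2^iy<2B$ can be nonzero, and there are at most $2J+2$ of them. Therefore
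\begin{equation}\label{eq:psi1}
\Psi\big((G^j-y)^+\big)\le CJ\Theta .
\end{equation}
This extends to $y=0$ by \eqref{eq:crude}, because $G^j$ and $(G^j-1/T)^+$ differ by at most $1/T$. It then extends to every real $y\ge0$. Indeed, $G^j$ is grid-valued, so $(G^j-y)^+$ is a convex combination of the corresponding arrays at the two grid points next to $y$.

Now $W^j=\sum_{i<j}G^i$ and $F^j-h=\sum_{i\ge j}G^i+(\bar h-h)$, where $\bar h-h$ is within $1/T$ of a constant. Using \eqref{eq:psi1} with $y=0$, and \eqref{eq:crude}, we obtain
\begin{equation}\label{eq:psi2}
\Psi(W^j)+\Psi(F^j-h)\le CJ^2\Theta\qquad(0\le j\le J+1).
\end{equation}

\smallskip\noindent\emph{2) Bounding the signed drift.}
Define the drift of an array at time $t$ by $\partial_tf=f_t(x_t)-p_tf_t$. Then
\[
\sum_t\partial_tf=M(f)+f_1(x_1)-f_m(x_{m+1})+\sum_{t<m}(f_{t+1}-f_t)(x_{t+1}).
\]
Let $f$ be one of $(G^j-y)^+$ with $y\ge0$, $W^j$, or $F^0-h$. Then $\|f\|_\infty\le2B$. Each sequence $t\mapsto F^j_t(x)$ is monotone and varies by at most $B$, so each sequence $t\mapsto f_t(x)$ has total variation at most $2B$ on $I$. The last sum above is thus at most $2BK$ in absolute value. With \eqref{eq:psi1} and \eqref{eq:psi2}, all these arrays satisfy
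\begin{equation}\label{eq:signed}
\Big|\sum_t\partial_tf\Big|\le\Psi(f)+6BK\le CJ^2\Theta .
\end{equation}

\smallskip\noindent\emph{3) Bounding the absolute drift.}
Since $V_t$ was accepted and $a_t$ is greedy, $V_t(x_t)\le U_{z_t,n_t^0}(V_t)-g+1/T$. Lemma~\ref{lem:sand} and $1/T\le\beta_t$ give
\begin{equation}\label{eq:greedy}
\partial_tF^0\le r(z_t)-g+e_t(F_t^0-h)+2\beta_t .
\end{equation}
We claim that for $0\le j\le J+1$,
\begin{equation}\label{eq:onesided}
\partial_tW^j\le e_t(F_t^0-h)+e_t(F_t^j-h)+3\beta_t+(\rho^*-g)^+ .
\end{equation}
There are three cases.
\begin{itemize}
\item Let $j=J+1$. By \eqref{eq:bellman}, $\partial_tF^{J+1}\ge r(z_t)-\rho^*-1/T$. Subtract this from \eqref{eq:greedy}.
\item Let $j\le J$ and $W_t^j(x_t)=0$. Then $\partial_tW^j\le0$, because $W^j_t\ge0$.
\item Let $j\le J$ and $W_t^j(x_t)>0$. Then $V(x_t)$ was updated after action $t$ and before action $\tau_j(t)$. Let $V'$ be the vector just before the last such update, and let $n\ge n_t^0$ be the count of $z_t$ at that moment. Since $V'\ge F_t^j$ and the index is monotone,
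\[
F_t^j(x_t)\ge U_{z_t,n}(V')-g\ge U_{z_t,n}(F_t^j)-g .
\]
By Lemma~\ref{lem:sand}, $\partial_tF^j\ge r(z_t)-g-e_t(F_t^j-h)-\beta_t$. Subtract this from \eqref{eq:greedy}.
\end{itemize}
The right side of \eqref{eq:onesided} is nonnegative, so \eqref{eq:psi2} yields $\sum_t(\partial_tW^j)^+\le C(\Phi+J^2\Theta)$. By the identity $|a|=2a^+-a$ and \eqref{eq:signed}, a bound of the same form holds for $\sum_t|\partial_tW^j|$. As $G^j=W^{j+1}-W^j$, we conclude that
\begin{equation}\label{eq:abs}
\sum_t|\partial_tG^j|\le C(\Phi+J^2\Theta)\qquad(0\le j\le J).
\end{equation}

\smallskip\noindent\emph{4) Bounding $\Lambda$.}
Fix $j$, and let $\kappa_t(y)=p_t(G_t^j-y)^+-(p_tG_t^j-y)^+$. Add and subtract $(G^j_t(x_t)-y)^+$. Since $a\mapsto(a-y)^+$ is $1$-Lipschitz,
\[
\kappa_t(y)\le-\partial_t\big((G^j-y)^+\big)+|\partial_tG^j| .
\]
By \eqref{eq:signed} and \eqref{eq:abs}, $\sum_t\kappa_t(y)\le C(\Phi+J^2\Theta)$ for every $y\ge0$. Apply Lemma~\ref{lem:local} to the vector $G_t^j$ under the law $p_t$, and sum over $t$. This gives $v([G^j]_\ell)\le C\ell(\Phi+J^2\Theta)$ for all $j$ and $\ell$, that is,
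\[
\Lambda\le C\big(\Phi+J^2\sqrt{\Lambda Z}+J^2Z\big).
\]
Since $\Lambda$ is finite, it follows that $\Lambda\le C(\Phi+J^4Z)$. Therefore
\begin{equation}\label{eq:theta}
J^2\Theta\le\Lambda+2J^4Z\le C(\Phi+J^4Z).
\end{equation}

\smallskip\noindent\emph{5) Bounding the gaps.}
By the definition of $\gamma_t$ and \eqref{eq:greedy},
\[
\gamma_t+g-\rho^*=h(x_t)-p_th+g-r(z_t)\le-\partial_t(F^0-h)+e_t(F_t^0-h)+2\beta_t .
\]
Sum over $t$ and apply \eqref{eq:signed}, \eqref{eq:psi2} and \eqref{eq:theta}.
\end{proof}

\subsection{Summing over episodes}\label{sub:sum}
It remains to show that the targets do not lie far below $\rho^*$.

\begin{lemma}\label{lem:target}
$\sum_{t=1}^T(\rho^*-g_t)^+\le C\big(\sum_{t=1}^T\beta_t+J^5Z\big)$.
\end{lemma}
\begin{proof}
For $0\le i\le\lfloor\log_2T\rfloor$, let \emph{epoch} $i$ consist of the times $t\le T$ with $2^i\le t<2^{i+1}$. It is a union of episodes, say $\nu_i$ of them. Let $u_i,\eta_i$ be the values of $u,\eta$ at its last action. Within an epoch, the target never increases and $\eta$ never decreases. Since $u\ge\rho^*$, we have $(\rho^*-g_t)^+\le\eta_i$ throughout epoch $i$. It thus suffices to bound $\sum_i2^i\eta_i$.

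Let $b_i=C(\sum_{t\text{ in epoch }i}\beta_t+\nu_iJ^4Z)$, with the constant of Lemma~\ref{lem:key}. Every epoch $i$ other than the last has length $2^i$ and satisfies
\[
2^i(u_i-\eta_i-\rho^*)\le b_i .
\]
This is trivial if $u_i-\eta_i\le\rho^*$. Otherwise every target of the epoch is at least $u_i-\eta_i>\rho^*$, the terms $(\rho^*-g)^+$ vanish, and the bound follows from Lemma~\ref{lem:key} and $\gamma_t\ge0$.

Epoch $i+1$ starts with the values $u_i$ and $\eta_i/8$. Each rejection raises $\eta$ by one eighth of the amount by which it lowers $u$. Hence
\[
\eta_{i+1}=\frac{\eta_i}8+\frac{u_i-u_{i+1}}8\le\frac{\eta_i}8+\frac{u_i-\rho^*}8\le\frac{\eta_i}4+\frac{b_i}{8\cdot2^i}.
\]
So $2^{i+1}\eta_{i+1}\le\frac12\,2^i\eta_i+b_i/4$. The first target is $0$ and is not rejected, so $\eta_0=1$. Summing the recursion gives $\sum_i2^i\eta_i\le2+\frac12\sum_ib_i$. Finally, $\sum_i\nu_i\le CJ$ by Lemma~\ref{lem:count}.
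\end{proof}

Sum Lemma~\ref{lem:key} over the at most $CJ$ episodes, and use Lemma~\ref{lem:target} and \eqref{eq:beta}. We obtain
\begin{equation}\label{eq:gaps}
\sum_{t=1}^T\gamma_t\le C\sqrt{K\VV_TLJ}+CJ^5Z .
\end{equation}

\subsection{Completing the proof}\label{sub:end}
By (G3), $|\sum_t\zeta_t|\le2\sqrt{\VV_TL}+2BL$. Substituting this and \eqref{eq:gaps} into \eqref{eq:decomp} proves \eqref{eq:main1}, because $J^5Z=BKLJ^6$.

For \eqref{eq:main2} we use the usual total variance argument. Let $v=\sum_t\Var_{p_t}(h)$. From $\gamma_t\ge0$ we get $p_th\le h(x_t)+1$. As $h\le0$, this means that $|p_th|\ge|h(x_t)|-1$, and so $h^2(x_t)-(p_th)^2\le2\spn(h)$. Also $\Var_{p_t}(h^2)\le4\spn(h)^2\Var_{p_t}(h)$. By telescoping and (G3),
\begin{align*}
v&\le\sum_t\big(p_th^2-h^2(x_{t+1})\big)+\spn(h)^2+2\spn(h)T\\
&\le4\spn(h)\sqrt{vL}+2\spn(h)^2L+2\spn(h)T .
\end{align*}
Thus $v\le C(\spn(h)T+\spn(h)^2L)$. Since $\VV_T\le T/2+2v$ and $\spn(h)\le B$, the bound \eqref{eq:main2} follows from \eqref{eq:main1}.

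Finally, $\Delta\le T$ and $\min\{T,BKLJ^6\}\le J^3\sqrt{BKTL}$, so \eqref{eq:main2} implies \eqref{eq:main3}. \hfill$\square$

\section{PROOF OF THEOREM 2}\label{app:lower}
The construction extends the two-state example of \cite{jaksch}. It hides a separate best action at each pair (state, phase), and adds two actions that keep the diameter small.

\subsection{The hard instances}
Let $S'=S-1$, $A'=A-2$, $q=1/H$, and
\[
k_0=\big\lceil100\lceil T/N\rceil/S'\big\rceil,\qquad\epsilon=\min\Big\{1,\tfrac1{100}\sqrt{HA'/k_0}\Big\}.
\]
There are $S'$ \emph{bad} states $0,\dots,S'-1$ and one \emph{good} state. The actions are $A'$ \emph{arms} and two \emph{moves}, labelled $0$ and $1$. An instance $\theta$ assigns an arm $\theta(x)$ to each $x=(s,\phi)$ with $s$ bad.
\begin{itemize}
\item In a bad state $s$, all rewards are $0$. Move $b$ leads to the bad state $(2s+b)\bmod S'$. Arm $a$ leads to the good state with probability $q(1+\epsilon)$ if $a=\theta(s,\phi)$, and with probability $q$ if not. Otherwise it leads to a uniformly random bad state.
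\item In the good state, a move pays $0$ and stays there. An arm pays $1$, leads to a uniformly random bad state with probability $q$, and otherwise stays.
\end{itemize}

Equation \eqref{eq:bellman} is solved by $\rho^*=\frac{1+\epsilon}{2+\epsilon}\in[\frac12,\frac23]$, with $h=0$ in the good state and $h=-H/(2+\epsilon)$ in the bad states, at all phases. So $\spn(h)\le H$. Every move has gap $\rho^*\ge1/2$. In a bad state $x$, every arm other than $\theta(x)$ has gap $\epsilon/(2+\epsilon)\ge\epsilon/3$.

Pulling arms takes the agent from the bad states to the good state, or back, in expected time at most $H$. In the good state it can wait for any phase. From a bad state it can reach any bad state in exactly $k$ moves, for every $k\ge\lceil\log_2S\rceil$. Hence $D_{aug}\le H+N+\lceil\log_2S\rceil$.

\subsection{Reduction to counting mistakes}
Draw the arms $\theta(x)$ independently and uniformly, and let $s_1$ be an independent uniform bad state. It suffices to bound the regret averaged over these choices, and we may assume that the algorithm is deterministic. Since $h(x_1)=\min h$, the identity \eqref{eq:decomp} gives $\EE\Delta\ge\EE\sum_t\gamma_t\ge0$. If the expected number of moves exceeds $T/12$, then $\EE\Delta\ge T/24$ and we are done. Assume that it does not.

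Let $E_t$ be the event that $s_t$ is bad and that either $t=1$ or $a_{t-1}$ is an arm. At a step with zero reward, either $E_t$ holds, or the previous action was a move in a bad state, or the current action is a move in the good state. So the number of such steps is at most the number of moves plus $\sum_t\mathbf 1\{E_t\}$. Its expectation is at least $T/3$, because $\EE\Delta\ge0$ and $\rho^*\le2/3$. Therefore
\begin{equation}\label{eq:fresh}
\sum_{t=1}^T\PP(E_t)\ge T/4 .
\end{equation}

Fix $t$ and $x=(s,\phi_t)$ with $s$ bad. Let $\hat a_{t,x}$ be the action that the algorithm would take at time $t$, after the history up to $(a_{t-1},R_{t-1})$, if $x_t$ were $x$. Let $k_{t,x}$ be the number of arm pulls at $x$ before time $t$, and let $Q_{t,x}=E_t\cap\{k_{t,x}<k_0\}$. Given $\theta$, that history and $E_t$, the state $s_t$ is uniform over the bad states. Thus
\begin{equation}\label{eq:right}
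\PP\big(E_t,\ a_t=\theta(x_t)\big)\le\frac1{S'}\sum_{x}\Big[\PP\big(Q_{t,x},\ \hat a_{t,x}=\theta(x)\big)+\PP(k_{t,x}\ge k_0)\Big],
\end{equation}
where $x$ runs over the $S'$ bad states of phase $\phi_t$. At most $T/k_0$ augmented states ever receive $k_0$ pulls, and each phase occurs at most $\lceil T/N\rceil$ times. So the second terms in \eqref{eq:right}, summed over $t$, contribute at most $\lceil T/N\rceil T/(S'k_0)\le T/100$.

\subsection{Completing the proof}
Fix $x$. Let $\PP_a$ be the law of the trajectory given $\theta(x)=a$. Let $\PP_0$ be its law when all arms at $x$ have success probability $q$. In both cases the other entries of $\theta$ remain uniform, and the trajectory is stopped after the outcome of the $k_0$th arm pull at $x$, or after step $T$ if that comes first. The events $Q_{t,x}$ and $Q_{t,x}\cap\{\hat a_{t,x}=a\}$ are determined by the stopped trajectory.

Since $q(1+\epsilon)\le1/2$, the Kullback--Leibler divergence from Bernoulli$(q)$ to Bernoulli$(q(1+\epsilon))$ is at most $2q\epsilon^2$. The chain rule, applied conditionally on the other entries of $\theta$, and convexity bound $\mathrm{KL}(\PP_0\|\PP_a)$ by $2q\epsilon^2$ times the $\PP_0$-expected number of pulls of $a$ at $x$. These expectations sum to at most $k_0$. By Pinsker's and Jensen's inequalities,
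\[
\frac1{A'}\sum_a\mathrm{TV}(\PP_0,\PP_a)\le\sqrt{q\epsilon^2k_0/A'}\le\frac1{100}.
\]
Using this twice, together with $A'\ge2$, gives
\[
\PP\big(Q_{t,x},\ \hat a_{t,x}=\theta(x)\big)=\frac1{A'}\sum_a\PP_a(Q_{t,x},\ \hat a_{t,x}=a)\le\frac{\PP_0(Q_{t,x})}{A'}+\frac1{100}\le\frac{\PP(E_t)}2+\frac3{200}.
\]
With \eqref{eq:fresh} and \eqref{eq:right}, we get
\[
\sum_{t=1}^T\PP\big(E_t,\ a_t\ne\theta(x_t)\big)\ge\frac T8-\frac{3T}{200}-\frac T{100}=\frac T{10}.
\]
Each of these steps has gap at least $\epsilon/3$, so $\EE\Delta\ge\epsilon T/30$. Finally, $k_0\le201\max\{1,T/(NS')\}$, $S'\ge S/2$ and $A'\ge A/2$. Hence $\epsilon$ is at least an absolute constant times $\min\{1,\sqrt{HSNA/T}\}$, which proves the theorem. \hfill$\square$

\end{document}
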